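# Actual Causality in Action Languages Beyond Disjunctive Normal Form: the Cost of Sound Delete-Free Compilation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent should only be blamed for a harm that it helped to cause. Sarmiento et al. gave a logic program that finds such causes according to Wright's NESS test, with soundness and completeness guarantees for conditions in minimal disjunctive normal form (DNF). This paper studies the cost of bringing other conditions within the reach of that program. We allow any delete-free compilation without event priorities, so a condition may be replaced by a network of intermediate events that preempt one another.

We construct positive 3-CNFs with $n$ fluents and $O(n)$ clauses for which every negation-free compilation that never reports a false cause has size $2^{\Omega(n)}$. If $k$ fluents may be negated, the least size of a sound and complete compilation of these formulas is $2^{\Theta(n/(k+1))}$, up to polynomial factors. Without intermediate events or negation, DNF expansion is optimal even in the base of the exponential: some positive conditions of size $O_\varepsilon(n^2)$, with shared subformulas, require size $2^{(1-\varepsilon)n}$. With intermediate events, size $O(1.97^n s)$ suffices for every positive condition of size $s$. None of these bounds rests on a complexity assumption.

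## 1 Introduction

Our aim is to find out how far an existing mechanism for attributing harms to actions can be extended. Sarmiento et al. (2022) formalise the NESS test of Wright (1985) in an action language with concurrent events, and translate it into answer set programming (ASP). Their soundness and completeness theorems concern conditions in subsumption minimal, tautology free DNF. Their language and its encoding accept far more concise conditions, whose expansion into DNF may be exponentially long.

The purpose of this paper is to decide whether that cost can be avoided while keeping the program. A modeller has two natural options. The first is to *rewrite* the condition in some other form on which the program is correct. The second is to *compile* it into simpler conditions linked by intermediate events, as is customary in planning. We prove that the first option is, in the worst case, essentially no better than DNF. The second lowers the base of the exponential. For delete-free compilations without priorities, however, the cost remains exponential on sparse 3-CNFs unless the number of negated fluents grows.

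Section 2 illustrates the problem. Section 3 recalls the action language and defines compilations. Section 4 discusses earlier work. Section 5 describes the reported causes by circuits, and Section 6 states the bounds. Section 7 concludes. All proofs are in the Appendix.

## 2 Compilation in Computational Ethics

Compilation schemes in planning preserve the existence and approximate length of plans (Nebel, 2000). Ethical evaluation asks for more. Two formalisations may produce a harm in exactly the same scenarios and still attribute it to different agents.

**Example 1 (pollution: a false attribution).** A town draws water from two reservoirs. Factory $x$ discharges into both, factory $y$ into the first, and factory $z$ into the second. The town loses its supply when
$$\psi=(x\vee y)\wedge(x\vee z)$$
holds. Suppose that $x$ and $y$ discharge together. The only minimal sufficient set that occurred is $\{x\}$, so $y$ fails the NESS test. The program nevertheless reports $y$, because $y$ is a true member of a true clause. On the equivalent DNF $x\vee(y\wedge z)$, it is correct.

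**Example 2 (pollution: repair by preemption).** Give each reservoir its own fluent, and let the discharges of $y$ and $z$ arrive one step later than that of $x$. Whenever $x$ discharges, it preempts the others, and the false attribution disappears. This formalisation is sound but incomplete: if all three factories discharge, only $x$ is reported.

Example 2 shows why counting the terms of a DNF proves nothing about compilations. Delays can remove false causes without expanding the formula.

## 3 Action Language Semantics

We use the language of Sarmiento et al. (2022). Time is discrete, and fluents keep their value until an event changes it. An *action* occurs when the scenario prescribes it. An *exogenous event* $e$ occurs whenever its trigger $tri(e)$ holds. Effects hold from the next time point.

Triggers are built from literals and $\top$ by conjunction and disjunction. The encoding gives each subformula a name, called a goal descriptor, so subformulas can be shared. The *size* of a trigger is the number of nodes and edges of the resulting acyclic graph. A trigger is *positive* if it has no negative literal.

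The program reports causes by three rules.

- **(R1)** The direct causes of a true literal are the event occurrences that last changed it from false to true. A literal that has held from the start is attributed to a fictitious initial event.
- **(R2)** The direct causes of a true conjunction or disjunction are those of its members that are true at that time.
- **(R3)** The NESS-causes of a formula are its direct causes, together with the NESS-causes of $tri(e)$ at time $t$ for each exogenous direct cause $(e,t)$.

The definition that the program implements uses *backings* in place of (R2). A backing of a formula is a minimal set of literals that satisfies it.

Throughout, $V$ is a set of $n$ *input* fluents, and $\psi$ is a non-constant positive trigger over $V$. We identify an assignment with its set of true inputs. Each $x\in V$ is the sole effect of an action $a_x$ with precondition $\top$. For $S\subseteq V$, the scenario $\sigma_S$ performs the actions $a_x$, $x\in S$, at time $0$.

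**Definition 1 (true causes).** The set $\mathrm{ness}(S)$ is the union of the backings of $\psi$ contained in $S$.

Thus $x\in\mathrm{ness}(S)$ iff $(a_x,0)$ is a direct NESS-cause of $(\psi,1)$ in $\sigma_S$.

**Definition 2 (compilation).** A *compilation* of $\psi$ is a context such that:

- its fluents include $V$ and a harm $d\notin V$, and are all initially false;
- its actions are the $a_x$;
- the effects of its exogenous events are positive literals outside $V$, and there are no priorities between events;
- for every $S$, the harm $d$ eventually holds in $\sigma_S$ iff $S\models\psi$.

Its *size* is the number of fluents and events plus the total size of triggers and effects. A fluent is *negated* if its negation occurs in a trigger. The compilation is *positive* if no fluent is negated. It is a *rewriting* if it has a single exogenous event, with effect $d$ and a positive trigger over $V$.

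Compilations are thus delete-free by definition. Their triggers need not be in DNF, and their events may depend on one another cyclically. In a compilation of size $s$ the state only grows, so it is stationary from time $s+1$ on.

**Definition 3 (soundness and completeness).** Let $\mathrm{rep}(S)$ be the set of inputs $x$ for which the program reports $(a_x,0)$ as a NESS-cause of $(d,s+1)$ in $\sigma_S$. A compilation is *sound* if $\mathrm{rep}(S)\subseteq\mathrm{ness}(S)$ for all $S$. It is *complete* if the reverse inclusion holds for all $S$.

The disjunction of all backings is a sound and complete rewriting of size $O(n2^n)$.

## 4 Related Causal Inquiries

The distinction between reported and true causes is familiar in databases. Rule (R2) computes a *lineage* (Cui et al., 2000), which depends on how a query is written. Backings correspond to minimal witnesses (Buneman et al., 2001), and their union to the causes of Meliou et al. (2010). Caltais et al. (2026) study a similar distinction for fault trees. They identify tree-shaped and DNF fault trees as cases in which Halpern–Pearl causes agree with minimal cut sets. Our question is the size needed to obtain such an agreement.

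The closest lower bounds come from circuit complexity. Bova et al. (2014) show that sparse positive 2-CNFs can require decomposable circuits of size $2^{\Omega(n)}$. This does not transfer to our setting, where those formulas have rewritings of linear size (Proposition 3). Jukna (2016) proves exponential bounds for monotone counting circuits, whose monomials must have exactly the prescribed supports. A sound rewriting is less constrained, since it may also produce any union of backings. A compilation is less constrained still, since it may contain unsound derivations as long as they are always preempted.

We borrow several tools. The descent to a gate of intermediate weight in Theorem 1 is classical; see Jukna (2016). The descent in Theorem 2 is modelled on the method of Gashkov and Sergeev (2012). That proof also uses the checksums of Graham and Sloane (1980) and the standard random construction of samplers (see Zuckerman, 1997). Theorem 3 uses the Gilbert–Varshamov argument, the trellis of Wolf (1978), and a replacement of negative literals in the spirit of Berkowitz (1982). The Appendix proves each in the form needed.

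## 5 Actual Causality in Circuits

The two kinds of overdetermination give two kinds of disjunction. We write $\vee$ for duplication and $\triangleleft$ for preemption.

**Definition 4 (attribution circuit).** An *attribution circuit* is an acyclic circuit with leaves in $V\cup\{\top,\bot\}$ and binary gates $\wedge$, $\vee$, $\triangleleft$. For truth values, $\triangleleft$ is a disjunction. The *lineage* $\lambda_g(S)$ of a node $g$ is empty if $g$ is a constant or is false on $S$. Otherwise:

- a leaf $x$ has lineage $\{x\}$;
- the lineage of $g_1\wedge g_2$ or $g_1\vee g_2$ is $\lambda_{g_1}(S)\cup\lambda_{g_2}(S)$;
- the lineage of $g_1\triangleleft g_2$ is $\lambda_{g_1}(S)$ if $g_1$ is true, and $\lambda_{g_2}(S)$ otherwise.

The lineage of the circuit is that of its output.

**Proposition 1 (stability).** *Let $g$ be true on $S$, and let $A=\lambda_g(S)$. Then $A\subseteq S$, and:*

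1. *if $A\subseteq S'\subseteq S$, then $g$ is true on $S'$ and $\lambda_g(S')=A$;*
2. *if the circuit has no $\triangleleft$ gate and $A\subseteq S'$, then $g$ is true on $S'$ and $A\subseteq\lambda_g(S')$.*

**Proposition 2 (translation).**

1. *Given a compilation of size $s$ with at most $k$ negated fluents, there are at most $(s+2)^k$ attribution circuits, each with $O(s^2)$ nodes, such that for every $S$ one of them has lineage $\mathrm{rep}(S)$ on $S$. If $k=0$, the single circuit computes $\psi$.*
2. *For a rewriting, that circuit can be taken to have $O(s)$ nodes and no $\triangleleft$ gate.*
3. *Given an attribution circuit with $s$ nodes that computes $\psi$, there is a positive compilation of size $O(n+s)$ that reports its lineage. All its triggers are conjunctions of at most three fluents.*

## 6 Limits of the Logic Program for Actual Causality

### Conjunctive Normal Form

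For clauses of width two, the DNF hypothesis can be removed cheaply.

**Proposition 3 (width two).** *A conjunction of $m$ positive clauses, each with two distinct inputs, has a sound and complete rewriting of size $O(n+m)$.*

At width three this fails, even with intermediate events.

**Theorem 1 (width three).** *There is $c>0$ such that, for every sufficiently large multiple $n$ of $3$, some positive 3-CNF with $n$ inputs and $O(n)$ clauses has the following properties.*

1. *Every sound positive compilation has size at least $2^{cn}$.*
2. *For every $k\ge0$, every sound and complete compilation with at most $k$ negated fluents has size at least $2^{cn/(k+1)}$.*

The first bound is exponential in the length of the formula and does not assume completeness. The proof rests on stability. A node keeps its lineage when inputs outside that lineage are withdrawn, although many such withdrawals turn a member of the lineage into a false cause. Each node can therefore serve only an exponentially small share of the scenarios.

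The true causes of a positive CNF are easy to compute, as the proof of the next proposition shows. The obstacle thus lies in how events transmit causes. The same proposition shows that the dependence on $k$ is optimal.

**Proposition 4 (matching upper bound).** *For every $k\ge0$, every positive CNF of size $s$ has a sound and complete compilation with at most $k$ negated fluents and size $2^{4n/(k+1)}(n+s)^{O(1)}$. Its triggers are in minimal DNF.*

### Arbitrary Positive Triggers

For rewritings we can determine the base of the exponential.

**Theorem 2 (optimality of DNF among rewritings).** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a positive trigger with $n$ inputs and size $O_\varepsilon(n^2)$, using shared subformulas, whose sound rewritings all have size at least $2^{(1-\varepsilon)n}$.*

This bound does not extend to compilations.

**Theorem 3 (improvement by preemption).** *Every positive trigger with $n$ inputs and size $s$ has a sound and complete positive compilation of size $O(1.97^n s)$. All its triggers are conjunctions of at most three fluents.*

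Since $2^{0.99}>1.98$, intermediate events save an exponential factor over every sound rewriting of the triggers given by Theorem 2 with $\varepsilon=0.01$.

## 7 Conclusion

The DNF hypothesis of Sarmiento et al. can be removed at linear cost for positive 2-CNFs. For positive 3-CNFs, a sound and complete delete-free compilation of polynomial size needs $\Omega(n/\log n)$ negated fluents in the worst case, and that order of magnitude suffices. For positive triggers of polynomial size, the optimal base is $2$ for rewritings, and lies strictly between $1$ and $2$ for positive compilations.

The lower bounds concern the published program. They do not cover other programs, negative effects or event priorities. The hard triggers are obtained probabilistically, and the constant in Theorem 1 is very small. We leave open the exact base for positive compilations, and whether Theorem 2 holds for polynomial-size triggers without shared subformulas.

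## References

- S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
- S. Bova, F. Capelli, S. Mengel, F. Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995, 2014.
- P. Buneman, S. Khanna, W.-C. Tan. Why and where: a characterization of data provenance. *ICDT*, 2001.
- G. Caltais, M. Lopuhaä-Zwakenberg, M. Stoelinga. Actual causality in fault trees. arXiv:2607.01840, 2026.
- Y. Cui, J. Widom, J. Wiener. Tracing the lineage of view data in a warehousing environment. *ACM TODS* 25, 2000.
- S. Gashkov, I. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics* 203, 2012.
- R. Graham, N. Sloane. Lower bounds for constant weight codes. *IEEE Trans. Inf. Theory* 26, 1980.
- S. Jukna. Lower bounds for monotone counting circuits. *Discrete Applied Mathematics* 213, 2016.
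- A. Meliou, W. Gatterbauer, K. Moore, D. Suciu. The complexity of causality and responsibility for query answers and non-answers. *PVLDB* 4, 2010.
- B. Nebel. On the compilability and expressive power of propositional planning formalisms. *JAIR* 12, 2000.
- C. Sarmiento, G. Bourgne, K. Inoue, D. Cavalli, J.-G. Ganascia. Action languages based actual causality for computational ethics: a sound and complete implementation in ASP. arXiv preprint, 2022.
- J. Wolf. Efficient maximum likelihood decoding of linear block codes using a trellis. *IEEE Trans. Inf. Theory* 24, 1978.
- R. Wright. Causation in tort law. *California Law Review* 73, 1985.
- D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures & Algorithms* 11, 1997.

## Appendix

We write $\varphi\Rightarrow f$ for an exogenous event with trigger $\varphi$ and effect $f$. A *clock* consists of the events $\top\Rightarrow c_1$ and $c_t\Rightarrow c_{t+1}$. The fluent $c_t$ first holds at time $t$ and has no action among its causes.

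We write $T-x$ for $T\setminus\{x\}$, and $H$ for the binary entropy function. For $\alpha\le1/2$, at most $2^{H(\alpha)n}$ subsets of $V$ have size at most $\alpha n$.

## Proofs of the Attribution Circuit Propositions

**Proof of Proposition 1 (stability).** We use induction on $g$; leaves are immediate. The lineage of a true gate is the union of the lineages of its *contributing* children. These are all its true children for $\wedge$ and $\vee$, and the first true child for $\triangleleft$. In particular $A\subseteq S$.

In (1), contributing children remain true on $S'$ with the same lineages, by induction. False children remain false because $S'\subseteq S$. Hence the same children contribute.

In (2), every child that is true on $S$ remains true on $S'$, and its lineage can only grow. ∎

**Proof of Proposition 2 (translation).** (1) A *pattern* specifies, for each negated fluent, either the first time in $\{1,\dots,s+1\}$ at which it holds or that it never holds. There are at most $(s+2)^k$ patterns.

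Fix a pattern, and create a node $[g,t]$ for each literal or descriptor $g$ in use and each $t\le s+1$. For a negated fluent $f$, the node $[\neg f,t]$ is the constant prescribed by the pattern. Put $[f,0]=\bot$ for every fluent, and $[x,t]=x$ for $x\in V$ and $t\ge1$. For $f\notin V$, put
$$[f,t+1]=[f,t]\ \triangleleft\bigvee_{e\,:\,f\text{ is an effect of }e}[tri(e),t].$$
A descriptor at time $t$ is the conjunction or disjunction of its members at time $t$, split into binary gates. The output is $[d,s+1]$. Each time point contributes $O(s)$ nodes.

Suppose that $\sigma_S$ has this pattern. As nothing is deleted, a true negative literal has held from the start and has no action among its causes. The displayed equation expresses (R1) and (R3), and the descriptor gates express (R2). By induction, $[g,t]$ has the truth value of $g$ at time $t$, and its lineage consists of the inputs whose actions are reported for $g$ at that time.

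(2) The trigger is false at time $0$, and the inputs do not change after time $1$. So the trigger itself, split into binary gates, is the required circuit.

(3) We may assume that the output is a gate. Number the gates in topological order, and give gate $i$ a fluent $f_i$, using $d$ for the output. Represent $\top$ by $c_1$, and $\bot$ by a fluent that is never set. If the children of gate $i$ are represented by $u$ and $v$, add the following events to a clock.

| Gate | Events |
|---|---|
| $\wedge$ | $c_{2i-1}\wedge u\wedge v\Rightarrow f_i$ |
| $\vee$ | $c_{2i-1}\wedge u\Rightarrow f_i$ and $c_{2i-1}\wedge v\Rightarrow f_i$ |
| $\triangleleft$ | $c_{2i-1}\wedge u\Rightarrow f_i$ and $c_{2i}\wedge v\Rightarrow f_i$ |

By induction, $u$ and $v$ have their final values by time $2i-1$. Hence $f_i$ has its final value by time $2i+1$, and by (R1) to (R3) the inputs reported for it form the lineage of the gate. ∎

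## Proofs of the Bounds for Conjunctive Normal Form

**Proof of Proposition 3 (width two).** View the clauses as the edges of a graph, with neighbourhoods $\Gamma(x)$. If $S\models\psi$, then
$$\mathrm{ness}(S)=\bigcup\{\Gamma(y): y\in V,\ \Gamma(y)\subseteq S\}.$$
Indeed, a member $x$ of a backing $W$ has a neighbour $y\notin W$, and then $x\in\Gamma(y)\subseteq W$. Conversely, if $\Gamma(y)\subseteq S$, then $S-y$ is a model, and every backing inside it contains $\Gamma(y)$.

Replace each occurrence of $x$ by $\hat x=\bigvee_{y\in\Gamma(x)}\bigwedge\Gamma(y)$. With sharing, the size is $O(n+m)$. Since $\hat x$ implies $x$, the new trigger implies $\psi$. On a model $S$, the formula $\hat x$ is true exactly when $x\in\mathrm{ness}(S)$. Its lineage then contains $x$ and lies in $\mathrm{ness}(S)$. As $\mathrm{ness}(S)$ is itself a model, the new trigger is true, with lineage $\mathrm{ness}(S)$. ∎

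For Theorem 1, we regard clauses as sets of three inputs. A set of inputs is *independent* if it contains no clause. Let $G$ be the multigraph on $V$ in which each clause contributes a triangle. A *shield* for $x$ is a set $Y$ such that no backing disjoint from $Y$ contains $x$.

**Proposition 5 (local shields).** *Let $\Delta=400$. There is $\eta\in(0,1/3)$ such that, for every sufficiently large $n=3N$, some positive 3-CNF has the following properties.*

1. *Every input occurs in $\Delta$ clauses, and every model has at least $N$ elements.*
2. *If $\eta n/2<|A|\le\eta n$, then at least half of the $x\in A$ have an independent shield of size at most $2\Delta$ that is disjoint from $A$ and lies within distance $2$ of $x$ in $G$.*

**Proof.** Split $V$ into three parts of size $N$. Choose $\Delta$ independent, uniformly random partitions of $V$ into triples with one element in each part. These triples are the clauses, counted with multiplicity. Property (1) is immediate.

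*Small sets are sparse.* Between two given parts, $G$ consists of $\Delta$ independent random perfect matchings. For $j\le N/2$, the probability that some $j$-subset of these two parts spans at least $2j$ edges is at most
$$\binom{2N}{j}\binom{\Delta j}{2j}\Big(\frac{2j}{N}\Big)^{2j}\le\Big(\frac{2e^3\Delta^2j}{N}\Big)^j.$$
Choose $\eta$ so that the last base is at most $1/10$ for $j\le3\eta n$. Summing over $j$ and the three pairs of parts, we obtain the following with probability at least $2/3$:
$$\text{every }X\subseteq V\text{ with }|X|\le3\eta n\text{ spans at most }4|X|\text{ edges of }G.\tag{1}$$

*Short cycles are rare.* In the incidence graph between inputs and clauses, the expected number of cycles of length $2j$ is at most $(n\Delta/(N-j))^j$. By Markov's inequality, we can fix a formula that satisfies (1) and has $O(1)$ cycles of length at most $10$. Degrees are bounded. Hence all but $O(1)$ inputs are *tree-like*, meaning that their ball of radius $5$ in the incidence graph induces a tree.

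*Shields.* Given $A$, let $P$ be the set of inputs with at least $\Delta$ edges to $A$. Since $G$ is $2\Delta$-regular, $|P|\le2|A|$. Applying (1) to $A\cup P$ gives $\Delta|P|/2\le12|A|$.

Call $x$ *blocked* if some clause containing $x$ has both other members in $P$. By (1), at most $4|P|\le96|A|/\Delta<|A|/4$ inputs are blocked. So at least half of the $x\in A$ are tree-like and not blocked. Fix such an $x$.

In each of the $\Delta$ clauses containing $x$, choose $y_i\ne x$ outside $P$. Since $y_i$ has fewer than $\Delta$ edges to $A$, it lies in a clause $\{y_i,p_i,q_i\}$ with $p_i,q_i\notin A$. Let $Y$ consist of all the $p_i$ and $q_i$.

A model disjoint from $Y$ contains every $y_i$, so it remains a model when $x$ is removed. Thus $Y$ is a shield. In the tree around $x$, all members of $Y$ have depth $4$. A clause inside $Y$ would have depth $3$ and no parent, or depth $5$ and three parents. Both are impossible, so $Y$ is independent. ∎

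**Proof of Theorem 1 (width three).** Take the formula of Proposition 5 and a compilation of size $s$ as in either part of the theorem, with $k=0$ in the first part. Since $s\ge n$ is large, the circuits of Proposition 2 have at most $s^{3(k+1)}$ nodes in total.

For every model $S$, the set $\mathrm{rep}(S)$ is a model. This follows from Proposition 1 in the first part, and from completeness in the second. Hence $|\mathrm{rep}(S)|\ge n/3$.

*A node for each scenario.* Let $I$ be independent, so that $S=V\setminus I$ is a model. Start at the output of a circuit with lineage $\mathrm{rep}(S)$. While the lineage has more than $\eta n$ elements, move to a contributing child with the largest lineage. We reach a node $g(I)$ whose lineage $A(I)$ satisfies
$$\eta n/2<|A(I)|\le\eta n,\qquad A(I)\subseteq\mathrm{ness}(V\setminus I).\tag{2}$$

*Separated shields.* Put $\beta=\eta/(4(2\Delta+1)^6)$. For each set $A$ with a size as in (2), fix at least $\beta n$ elements $x_j\in A$ at pairwise distance at least $7$ in $G$, with shields $Y_j$ as in Proposition 5. A greedy choice provides them. These choices depend on $A$ alone. The balls $B_j$ of radius $3$ around the $x_j$ are disjoint, and every clause meeting $Y_j$ lies in $B_j$.

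*An injection.* Call an independent set $I$ *small* if $|I|\le\beta n/2$. For such a set, consider the balls associated with $A(I)$. At least $\beta n/2$ of them miss $I$. For any set $J$ of indices of balls that miss $I$, put
$$I_J=I\cup\bigcup_{j\in J}Y_j.$$
This set is independent. Indeed, a clause inside it must meet some $Y_j$ with $j\in J$, and then lies in $I_J\cap B_j=Y_j$.

We claim that the pair $(g(I),I_J)$ determines $(I,J)$.

- The shields avoid $A(I)$, so Proposition 1 gives $\lambda_{g(I)}(V\setminus I_J)=A(I)$. The pair therefore determines $A(I)$ and all its shields. This is a statement about a fixed circuit, and holds whatever the pattern of the new scenario.
- By (2), each $x_j$ belongs to a backing disjoint from $I$. Hence no $Y_j$ is contained in $I$, and $J=\{j:Y_j\subseteq I_J\}$.
- Removing these shields from $I_J$ recovers $I$.

*Counting.* Put $p=\beta/4$. Give each independent set $I$ the weight $p^{|I|}$, and let $Z$ be the total weight. The sets containing a given input have total weight at most $pZ$, since deleting that input preserves independence. The weighted mean of $|I|$ is thus at most $pn$. By Markov's inequality, small sets have total weight at least $Z/2$.

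For each small $I$,
$$\sum_Jp^{|I_J|}\ge p^{|I|}(1+p^{2\Delta})^{\beta n/2}.$$
Summing over $I$ and using the injection gives
$$\tfrac12Z\,(1+p^{2\Delta})^{\beta n/2}\le s^{3(k+1)}Z.$$
As $p$, $\beta$ and $\Delta$ are absolute constants, both bounds follow. ∎

**Proof of Proposition 4 (matching upper bound).** For $k\le1$, use the disjunction of all backings. For $k\ge2$, we first make a copy $y'$ of each input $y$ that has no action among its causes.

Split $V$ into at most $\lfloor k/2\rfloor$ groups of size at most $4n/(k+1)+1$. For one group, list its subsets $Z_1,\dots,Z_T$ by non-increasing size. Using fresh fluents $f,f',u_1,\dots,u_T$, add for each $i$ the events
$$c_i\wedge\textstyle\bigwedge Z_i\Rightarrow f,\qquad c_i\wedge\neg f\Rightarrow u_i,$$
$$c_{2T+1-i}\wedge u_i\Rightarrow f',\qquad c_{2T+1-i}\wedge u_i\wedge\neg f'\Rightarrow\{y':y\in Z_i\}.$$

Let $Z_j$ be the intersection of $S$ with the group. It is the first listed subset of $S$, so $f$ first holds at time $j+1$. Thus $u_i$ becomes true exactly for $i\le j$, and $f'$ first holds at time $2T+2-j$. The fourth event therefore occurs only for $i=j$. Its causal chains lead back only to the clock and to initial events. Each group uses two negated fluents.

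Next, $x\in S$ lies in $\mathrm{ness}(S)$ iff $S\setminus(C-x)$ is a model for some clause $C\ni x$. Indeed, a backing containing $x$ meets some clause in $x$ alone, and conversely every backing inside $S\setminus(C-x)$ contains $x$. This condition is expressed by
$$r_x=\bigvee_{C\ni x}\ \bigwedge_{C'\not\ni x}\ \bigvee_{y\in C'\setminus C}y'.$$
Evaluate these formulas with one fluent per subformula. Finally, add $c_{t}\wedge x\wedge r_x\Rightarrow d$ for every $x$, with a common time $t$ by which all evaluations are finished. The events for $x\in\mathrm{ness}(S)$ occur together, and each contributes exactly the action $a_x$. The size is as stated. ∎

## Proof of the Lower Bound for Rewritings

**Proof of Theorem 2 (optimality of DNF among rewritings).** Fix $\delta\in(0,1/8)$ with $4\delta+2H(4\delta)<\varepsilon$. Put $D=\lceil3/\delta^3\rceil$, and choose $q\ge2$ with $D\log_2(q(q+1))\le\delta q$. Let $b$ be a sufficiently large multiple of $q$. All these are constants.

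By leaving fewer than $b$ inputs unused, we may assume $n=Lb$. Split $V$ into blocks $B_1,\dots,B_L$ of size $b$. In the trigger we construct, the content of each block selects checksums to be imposed on a much larger region.

**Step 1: regions.** Put $\ell=\lceil\delta^2L/2\rceil$. We choose *regions* $R_1,\dots,R_L$, each a union of $D$ distinct blocks, such that
$$\text{the regions of any }\ell\text{ distinct indices cover all but at most }\delta n\text{ inputs.}\tag{3}$$
A random region misses a fixed set of more than $\delta L$ blocks with probability at most $e^{-\delta D}$. Independent random choices therefore violate (3) with probability at most $4^Le^{-\delta D\ell}\le4^Le^{-3L/2}<1$.

**Step 2: partitions.** For each $v$ and each $\tau\subseteq B_v$, we choose an ordered partition $P_{v,\tau}$ of $R_v$ into $q$-sets, with the following property.

> (∗) For every family $\mathcal T$ of at most $(2q/\delta)(Db)^{q-1}$ subsets of $R_v$ of size $q$, at most $(Db)^q$ sets $\tau$ have $b/q$ or more parts of $P_{v,\tau}$ in $\mathcal T$.

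Fix $v$, and choose the partitions independently at random. Fix $\mathcal T$ and $\tau$, and reveal the parts at $b/q$ prescribed positions one by one. At least $b$ elements remain at each step. So each part belongs to $\mathcal T$ with conditional probability at most $|\mathcal T|/\binom bq\le C/b$, where $C$ does not depend on $b$.

Thus $\tau$ has $b/q$ parts in $\mathcal T$ with probability at most $2^{Db/q}(C/b)^{b/q}$, which is at most $2^{-2b}$ for large $b$. The probability that $(Db)^q$ sets $\tau$ do so is at most $2^{-b(Db)^q}$. There are at most $2^{(Db)^q}$ families $\mathcal T$, so some choice satisfies (∗).

**Step 3: the trigger.** Order $V$. The *signature* of a set $m\subseteq V$ records, for each $v$, the number $|m\cap B_v|$ and two numbers for each successive part $T$ of $P_{v,m\cap B_v}$. These are $|m\cap T|$ and the sum modulo $q$ of the ranks in $T$ of the elements of $m\cap T$. For large $b$, the number of signatures is at most
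$$(b+1)^L(q(q+1))^{Dn/q}\le2^{2\delta n}.$$
Let $\mathcal M$ be a largest class of sets with a common signature. Then $|\mathcal M|\ge2^{(1-2\delta)n}$, and all members have the same size $w\ge1$.

A *rule* is a pair $(x,Y)$ with
$$Y=(B_v\cup(T-x))\setminus m,\qquad m\in\mathcal M,\quad T\in P_{v,m\cap B_v},\quad x\in T\setminus m.$$
A rule is determined by $v$, $m\cap B_v$, $T$, $m\cap T$ and $x$. So there are $O(n)$ rules, each of bounded size. Call $W$ *closed* if $x\in W$ implies $W\cap Y\ne\varnothing$ for every rule.

Every $m'\in\mathcal M$ is closed. Suppose that $m'$ contains $x$ and misses $Y$. Then $m'\cap B_v\subseteq m\cap B_v$, and equal sizes force equality, so both sets select the same partition. Equal sizes also show that $m'\cap T$ arises from $m\cap T$ by exchanging one element for $x$. This changes the sum of ranks modulo $q$, a contradiction.

Unions of closed sets are closed, so every $S$ has a largest closed subset $S^\circ$. It is computed from $x^{(0)}=x$ by $n$ rounds of
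$$x^{(i+1)}=x^{(i)}\wedge\bigwedge_{\text{rules }(x,Y)}\ \bigvee_{y\in Y}y^{(i)}.$$
Let $\psi$ state that $|S^\circ|\ge w$. With the usual counting recurrence, and after eliminating constants, $\psi$ is a positive trigger of size $O(n^2)$.

Every member of $\mathcal M$ is a backing. Every backing is closed, because $S^\circ$ is a model whenever $S$ is. Hence
$$x\notin\mathrm{ness}(V\setminus Y)\quad\text{for every rule }(x,Y).\tag{4}$$

**Step 4: assigning backings to gates.** Take the circuit of a sound rewriting, with $s$ nodes and no $\triangleleft$ gate. Put $U_g(Y)=\lambda_g(V\setminus Y)$. By Proposition 1, this set can only shrink as $Y$ grows.

Call a node $g$ *settled* for $m\in\mathcal M$ if
$$\lambda_g(m)\subseteq U_g(Y)\subseteq m\quad\text{for some }Y\text{ with }|Y|\le4\delta n.$$
There are at most $Q=2^{H(4\delta)n}$ such sets $Y$. True leaves are settled, with $Y=\varnothing$. The output has lineage $m$ on $m$, since that lineage is a model inside a backing. So the output is settled for at most $Q$ members of $\mathcal M$.

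For any other member $m$, descend from the output through true, unsettled children. We reach an unsettled gate $g$ all of whose true children are settled. For each of these children take a witnessing set $U_{g_i}(Y_i)$, and let $K$ be their union. Then
$$\lambda_g(m)\subseteq K\subseteq m.$$
Assign $m$ to the pair $(g,K)$. There are at most $s(Q+1)^2$ such pairs. The path of the descent remains true on supersets of $m$, so soundness gives
$$U_g(Y)\subseteq\mathrm{ness}(V\setminus Y)\quad\text{whenever }Y\cap m=\varnothing.\tag{5}$$

It remains to show that few backings share a pair. Fix $(g,K)$, and write $U=U_g$.

**Step 5: making the lineage insensitive to withdrawals.** The choices in this step depend only on $(g,K)$.

Choose $Y_0\subseteq V\setminus K$ to minimise $\delta|U(Y)|+|Y|$. Comparison with $\varnothing$ gives $|Y_0|\le\delta n$. For each block $v$, choose $Y_v$ to minimise $\delta|U(Y)|+2|Y\setminus Y_0|$ subject to
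$$Y_0\cup(B_v\setminus K)\subseteq Y\subseteq V\setminus K.$$
Put $z=\delta|U(Y_0)\setminus U(Y_v)|$. The choice of $Y_0$ gives $z\le|Y_v\setminus Y_0|$. Comparing $Y_v$ with the smallest admissible set gives $2|Y_v\setminus Y_0|\le z+2b$. Hence
$$|U(Y_0)\setminus U(Y_v)|\le2b/\delta.\tag{6}$$

Call a $q$-set $T\subseteq R_v$ *fragile* for $v$ if some $x\in T\cap U(Y_v)$ is absent from $U(Y_v\cup((T-x)\setminus K))$. By the choice of $Y_v$, adding at most $q$ elements of $V\setminus K$ to it removes at most $2q/\delta$ elements from $U(Y_v)$. Choosing first $T-x$ and then $x$, we see that at most $(2q/\delta)(Db)^{q-1}$ sets are fragile.

Call $\tau\subseteq B_v$ *exceptional* if $P_{v,\tau}$ has at least $b/q$ fragile parts. By (∗), each block has at most $(Db)^q$ exceptional subsets.

**Step 6: almost all blocks are exceptional.** Let $m$ be assigned to $(g,K)$, and put $E=U(Y_0)\setminus m$.

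The set $Y=Y_0\cup E$ misses $K$, so Proposition 1 gives $\lambda_g(m)\subseteq U(Y)$. Also $U(Y)\subseteq U(Y_0)\setminus E\subseteq m$. As $g$ is unsettled, $|Y|>4\delta n$, and therefore
$$|E|>3\delta n.\tag{7}$$

Every $x\in E\cap R_v\cap U(Y_v)$ lies in a fragile part of $P_{v,m\cap B_v}$. Otherwise, if $T$ is its part,
$$x\in U\big(Y_v\cup((T-x)\setminus K)\big)\subseteq U\big((B_v\cup(T-x))\setminus m\big),$$
where the inclusion uses $K\subseteq m$ and $B_v\setminus K\subseteq Y_v$. This contradicts (4) and (5).

If $m\cap B_v$ is not exceptional, its fragile parts cover fewer than $b$ inputs. With (6), this gives $|E\cap R_v|\le3b/\delta$. If $\ell$ blocks were of this kind, (3) would give
$$|E|\le\delta n+3b\ell/\delta\le3\delta n$$
for large $L$, contrary to (7). So $m\cap B_v$ is exceptional for all but at most $\delta L$ blocks.

**Step 7: counting.** To describe $m$ given $(g,K)$, specify which blocks are exceptional, the contents of the other blocks, and an exceptional subset of each remaining block. For large $b$, the number of possibilities is at most
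$$2^L\,2^{\delta n}\,(Db)^{qL}\le2^{2\delta n}.$$
Thus $2^{(1-2\delta)n}\le Q+s(Q+1)^22^{2\delta n}$, and
$$s\ge\tfrac15\,2^{(1-4\delta-2H(4\delta))n}.$$
Proposition 2 and the choice of $\delta$ complete the proof. ∎

## Proof of the Upper Bound for Positive Compilations

**Proof of Theorem 3 (improvement by preemption).** Fix $x\in V$ and $j\le n$. Let $\mathcal F$ be the family of backings of size $j$ that contain $x$, and suppose that it is non-empty. We build an attribution circuit with the following property.

> (∗∗) It is true on $S$ iff $S$ contains a member of $\mathcal F$. Its lineage is then a non-empty union of members of $\mathcal F$.

The $\vee$ of these circuits over all $x$ and $j$ computes $\psi$ with lineage $\mathrm{ness}(S)$. Proposition 2 then provides the compilation.

Put $M=2^{H(0.4)n}<1.961^n$. If $j\le0.4n$, the disjunction of the members of $\mathcal F$ satisfies (∗∗) and has $O(nM)$ nodes. So assume $j>0.4n$. Call $S$ *large* if $|S|\ge0.6n$. There are at most $M$ large sets.

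**Separating candidates.** Identify sets with vectors over $\mathbb F_2$, and choose $r$ with $M<2^r\le2M$. By a union bound, some linear map $h:\mathbb F_2^V\to\mathbb F_2^r$ has no non-zero vector of weight at most $0.4n$ in its kernel. If $S$ is not large, two of its $j$-subsets differ in at most $2(|S|-j)<0.4n$ places. So $h$ is injective on the $j$-subsets of $S$.

For each literal $l$ over $V$ and each $u\in\mathbb F_2^r$, consider the $j$-sets $Z$ that satisfy $l$ and have $h(Z)=u$. We build a node $P_{l,u}$ that is true iff $S$ contains such a set, and whose lineage is the union of those it contains. With $V=\{y_1,\dots,y_n\}$, use the recurrence
$$P(i,a,u)=P(i-1,a,u)\ \vee\ \big(y_i\wedge P(i-1,a-1,u+h(\{y_i\}))\big).$$
Here $P(0,0,0)=\top$, and all other boundary values are $\bot$. At the input mentioned by $l$, keep only the branch that agrees with $l$. Put $P_{l,u}=P(n,j,u)$. Altogether this uses $O(n^3M)$ nodes.

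**Testing candidates.** A set $Z$ is a backing containing $x$ iff $x\in Z$, $Z\models\psi$, and $Z-y\not\models\psi$ for all $y\in Z$. This condition has a circuit $\varphi$ of size $O(ns)$ with negations only at the leaves. Let $\varphi_u$ be obtained by replacing each literal $l$ with $P_{l,u}$, and put
$$z_y=\bigvee_u\,(P_{y,u}\wedge\varphi_u)\qquad(y\in V).$$
For every $S$, if $z_y$ is true then $y\in S$.

Suppose that $S$ is not large. If it has no $j$-subset with image $u$, all the $P_{l,u}$ are false. Otherwise it has exactly one such subset $Z$. Then $P_{l,u}$ is true iff $Z$ satisfies $l$, in which case its lineage is $Z$. Hence $z_y$ is true iff $y$ belongs to a member of $\mathcal F$ inside $S$, and its lineage is then the union of those members.

**Large sets.** For each large set that contains a member of $\mathcal F$, choose one such member. Let $A$ be the disjunction of the chosen members, each written as a conjunction. Let $\mathcal N$ be the family of the remaining large sets, and put
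$$B=z_x\wedge\bigwedge_{S'\in\mathcal N}\ \bigvee_{y\notin S'}z_y.$$
We claim that $A\triangleleft B$ satisfies (∗∗). This is clear when $A$ is true, so suppose that $A$ is false on $S$.

- If $S$ is large, then $S\in\mathcal N$. The conjunct of $B$ with $S'=S$ is false, as required.
- If $S$ is not large and contains no member of $\mathcal F$, then $z_x$ is false.
- If $S$ is not large and contains $Z\in\mathcal F$, then $z_y$ is true for all $y\in Z$. No $S'\in\mathcal N$ contains $Z$, so $B$ is true. Its lineage is a non-empty union of members of $\mathcal F$.

The circuit has $O((n^3+ns)M)$ nodes. Summing over $x$ and $j$ gives $O(n^5sM)=O(1.97^ns)$. ∎
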